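# The Price of Fair Collisions: Round Bounds for Attention using Asymmetric Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far SMYRF attention can be improved by changing its hash functions. SMYRF splits $N$ queries and $N$ keys into $L$ clusters, repeats this for several rounds, and counts a key once for every round in which it meets the query. Its exactness theorem therefore assumes *fairness*: a query meets all of its heavy keys equally often. We show that even approximate fairness has a polynomial price.

Consider unit vectors in dimension at least $\ln^4N$. Each query has at most $T$ heavy keys, of inner product at least $\alpha$, and unrelated tokens are nearly orthogonal. About $L^{(1-\alpha)/(1+\alpha)}$ rounds are known to find the heavy keys. We prove that, with SMYRF's merging rule, error $1/4$ requires
$$N^{-\delta}\,L^{(1-\alpha^2)/(1+\alpha^2)}$$
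rounds, for any $\delta>0$ and a large enough constant $T$. The bound covers all data-independent asymmetric maps, followed by bucketing or sorting. It assumes either independent rounds and failure probability at most $1/4$, or arbitrary rounds and failure probability at most $1/N$. For clusters larger than a constant, we give a bucketing scheme with the same exponent, and its clusters can be balanced exactly. The main tool is a three-point inequality for asymmetric hashing, which contains the known optimal lower bound as a limiting case.

## 1 Introduction

Attention layers compare every query with every key, although often only a few keys matter to each query. Locality Sensitive Hashing (LSH) is a standard way to find those keys [1, 2, 3, 4]. One hashing round misses many of them, so implementations run several rounds and combine the results.

SMYRF, due to Daras, Kitaev, Odena and Dimakis [1], hashes queries and keys with different maps and sorts them into balanced clusters. It then weights each round by the softmax mass that the round collected. Its authors prove that the output is exact under three assumptions [1, Theorem 2]:

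- *Sparsity:* each query has few heavy keys.
- *Fairness:* the query meets all of them equally often.
- *Effectiveness:* it meets each of them at least once.

They acknowledge that these assumptions are strong, and they ask for better asymmetric hashing schemes.

Existing theory gives the cost of effectiveness. If heavy pairs have inner product $\alpha$ and the other pairs are nearly orthogonal, the optimal number of rounds has exponent $(1-\alpha)/(1+\alpha)$ in $L$ [5, 7], and asymmetry does not improve it [8, 9]. However, the hash functions that attain this exponent strongly favor closer keys. The known lower bounds leave open whether an asymmetric hash could be equally effective and also fair. We show that it cannot.

**Our Contributions:**

**1)** We raise the lower bound on the exponent to $(1-\alpha^2)/(1+\alpha^2)$ for sparse attention with SMYRF merging (Theorem 1). This holds for arbitrary data-independent maps followed by bucketing or sorting, if the rounds are independent or the failure probability is at most $1/N$. For symmetric bucketing the lower bound has exponent $1$.

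**2)** We prove an inequality between the collision probabilities of any asymmetric hash at three correlations on the Boolean cube (Theorem 2). It holds in every dimension and has no error term.

**3)** We extend the lower bound to arbitrary separate clusterings of the queries and of the keys, provided that with high probability each heavy pair meets between $1$ and $N^{o(1)}$ times (Theorem 3).

**4)** We give a bucketing scheme that attains the new exponent for every cluster size above a constant, together with an exactly balanced version (Theorem 4).

## 2 Background

There are $N$ queries and $N$ keys, all unit vectors in $\mathbb R^d$. For a scale $\lambda>0$, dense attention uses the weights
$$w(q,k)=\frac{e^{\lambda q\cdot k}}{\sum_{k'}e^{\lambda q\cdot k'}}.$$

A query and a key *meet* in a round if they lie in the same cluster. Let $n(q,k)$ be the number of rounds in which they meet. Averaging the rounds in proportion to their softmax mass, as SMYRF does, gives the weights
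$$\hat w(q,k)=\frac{n(q,k)\,e^{\lambda q\cdot k}}{\sum_{k'}n(q,k')\,e^{\lambda q\cdot k'}}.\tag{1}$$

We measure the error of a query by
$$\mathrm{err}(q)=\tfrac12\sum_k|\hat w(q,k)-w(q,k)|.$$
This is half of the largest output error over values in $[-1,1]$. If $q$ meets no key, we set $\mathrm{err}(q)=1$.

A pair $(x,y)\in\{\pm1\}^d\times\{\pm1\}^d$ is *$\rho$-correlated* if its law is
$$P_\rho(x,y)=\prod_{i=1}^d\frac{1+\rho x_iy_i}{4}.$$
An *asymmetric hash* is a random pair $(f,g)$ of maps from the cube to a common set of labels. Its collision probability is $p(\rho)=\Pr[f(x)=g(y)]$, where $(x,y)\sim P_\rho$ is independent of $(f,g)$.

## 3 Approximating Attention with Fair Collisions

### 3.1 Motivation

With many independent rounds, $n(q,k)$ is nearly proportional to the collision probability of the pair. Equation (1) then adds the logarithm of that probability to the logit. For optimal spherical LSH, this logarithm is about $-\frac{1-\rho}{1+\rho}\ln L$ at inner product $\rho$.

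The slope of this term has order $\ln L$, while the scale $\lambda$ needed to make attention sparse has order $\ln N$. So for small clusters the distortion is comparable to the logits, and further rounds do not remove it. A useful hash must separate heavy keys from light keys while treating the heavy keys almost alike.

### 3.2 Problem Formulation

Fix $\alpha\in(0,1)$, and put
$$\lambda=\frac2\alpha\ln N,\qquad \theta=\frac{1-\alpha^2}{1+\alpha^2}.$$

**Sparse inputs:** An input is *$(\alpha,T)$-sparse* if its tokens can be partitioned into groups such that:

- each group has at most $T$ queries and between $1$ and $T$ keys;
- $q\cdot k\ge\alpha$ for a query and a key in the same group;
- $|u\cdot v|\le1/\ln N$ for any two tokens in different groups.

The keys in the group of $q$ are *heavy* for $q$, and the others are *light*. The light keys have total weight at most $e^{2/\alpha}/N$. These inputs are favorable to clustering: the attention matrix is already block diagonal, with bounded blocks, up to error $O(1/N)$ per row.

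**Schemes:** Before seeing the input, a scheme with $H$ rounds draws maps $F_1,G_1,\dots,F_H,G_H$ from the unit sphere to $\mathbb R$. Their joint distribution is arbitrary, and their evaluation time is unrestricted. Clusters are formed in one of two ways.

- *Bucketing.* In round $h$, $q$ meets $k$ if $F_h(q)=G_h(k)$. The scheme has *load* $C$ if, on every $(\alpha,T)$-sparse input, $\mathbb E\sum_k n(q,k)\le HC$ for every query. We write $L=N/C$.
- *Sorting.* Queries are sorted by $F_h$ and keys by $G_h$, with ties broken uniformly at random and afresh in each round. Both lists are cut into $L$ runs of length $C=N/L$. The $i$-th runs form the $i$-th cluster.

In both cases the rounds are merged by (1). On unit vectors, SMYRF is a sorting scheme with independent rounds. So is every variant that substitutes other data-independent transformations or hash functions.

### 3.3 Complexity of Fair Collisions

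**Theorem 1.** *For every $\alpha\in(0,1)$ and $\delta>0$ there is a constant $T$ such that the following holds for all large $N$, all $d\ge\ln^4N$ and all $1\le L\le N$. Consider a sorting scheme with $L$ clusters, or a bucketing scheme with load $N/L$. Suppose that one of these conditions holds:*

*(a) On every $(\alpha,T)$-sparse input, each query has $\mathrm{err}(q)\le1/4$ with probability at least $1-1/N$.*

*(b) The rounds are independent, and the same guarantee holds with probability at least $3/4$.*

*Then*
$$H\ge N^{-\delta}L^{\theta}.$$
*For a bucketing scheme with $F_h=G_h$ in every round, $H\ge N^{-\delta}L$.*

All proofs are in the Appendix. Theorem 1 uses a query with one key at correlation $\rho_2$ and several keys at a slightly smaller correlation $\rho_1$. The two kinds of keys carry equal attention mass, so accuracy forces $p(\rho_2)=O(p(\rho_1))$. The next inequality gives the cost of this constraint.

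**Theorem 2 (Three-point inequality).** *For every asymmetric hash on $\{\pm1\}^d$ with $p(0)>0$, and all $0<\rho_1<\rho_2<1$,*
$$p(\rho_1)\le\left(\frac{p(\rho_2)}{p(\rho_1)}\right)^{\frac{\rho_1(1-\rho_2^2)}{(\rho_2-\rho_1)(1+\rho_1\rho_2)}}\;p(0)^{\frac{1-\rho_1\rho_2}{1+\rho_1\rho_2}}.\tag{2}$$

Letting $\rho_2\to1$ recovers the known bound
$$p(\rho)\le p(0)^{(1-\rho)/(1+\rho)}.\tag{3}$$
If instead $p(\rho_2)\le p(\rho_1)$ for some $\rho_2$ close to $\rho_1$, then (2) is essentially (3) with the correlation squared in the exponent.

Theorem 2 also limits data-dependent methods that avoid repeated meetings.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and let $d\ge\ln^4N$. In each of $H$ rounds, let the queries be labeled by any function of the whole query list, and the keys by any function of the whole key list. The functions may share randomness, and each label is given to at most $N/L$ keys. Tokens meet when their labels agree. Suppose that on every $(\alpha,2)$-sparse input, each heavy pair satisfies $1\le n(q,k)\le K$ with probability at least $1-1/N$, where $K=N^{o(1)}$. Then $H\ge N^{-o(1)}L^\theta$.*

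### 3.4 Proposed algorithm: crossed lists

A *codebook* consists of $M$ independent standard Gaussian vectors in $\mathbb R^d$. For a unit vector $u$, let $\mathrm{top}(u)$ be the index of the codeword with the largest inner product with $u$. Let $\mathrm{list}(u)$ be the set of the $D$ best indices. One round has the following steps.

**1)** Draw two independent codebooks, marking the second by primes. Give each query and each key a $D$-element subset of $[M]^2$:
$$S(q)=\{\mathrm{top}(q)\}\times\mathrm{list}'(q),\qquad S(k)=\mathrm{list}(k)\times\{\mathrm{top}'(k)\}.$$

**2)** Order $[M]^2$ uniformly at random. Label each token by the first element of its set.

**3)** Concatenate the labels from $J$ independent repetitions of steps 1 and 2. Tokens with equal labels form a bucket.

**Flat collisions:** The set $S(q)$ lies in one row of $[M]^2$, and $S(k)$ lies in one column. They therefore share at most one element, however close $q$ and $k$ are. We choose $D$ so that a heavy pair almost always shares one. Every heavy pair then collides in step 2 with probability close to $1/(2D-1)$.

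**Balancing:** The following optional step produces exactly $C$ queries and $C$ keys per cluster. Keep each bucket independently with a small probability $\eta$, and send each kept bucket to an independent uniform cluster in $[L]$. Empty every cluster that receives more than $C/2$ tokens. Assign the unplaced queries to the free query slots by a uniformly random bijection, and independently do the same for the keys.

**Theorem 4.** *Fix $\alpha,\varepsilon\in(0,1)$, $\delta>0$ and $T\ge1$. For all large $N$, all $d$, and all integers $L,C$ with $N=LC$ and $C\ge44T/\varepsilon$, there is a bucketing scheme with load $C$ and*
$$H\le N^{\delta}L^{\theta}$$
*independent, identically distributed rounds with the following guarantee. On every $(\alpha,T)$-sparse input, with probability at least $1-1/N$, all queries have error at most $\varepsilon$. Each hash value takes $dN^{o(1)}$ arithmetic operations.*

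*The same number of rounds and the same guarantee can be achieved with $L$ exactly balanced clusters in each round.*

**Computational Complexity:** Take a constant cluster size $C\ge44T/\varepsilon$ and polylogarithmic dimensions. The algorithm then uses $N^{2/(1+\alpha^2)+\delta+o(1)}$ operations. Theorem 1 gives the matching exponent for the budget $HNC$ of inner products.

## 4 Comparison of exponents

The table lists the exponent of $L$ in the number of bucketing rounds. The last two rows assume the hypotheses of Theorem 1.

| Task | Exponent | $\alpha=0.5$ | $\alpha=0.7$ | $\alpha=0.9$ |
|---|---|---|---|---|
| Meet every heavy key (optimal, [5, 7, 8]) | $\frac{1-\alpha}{1+\alpha}$ | 0.333 | 0.176 | 0.053 |
| Merge by (1), asymmetric maps (optimal, Theorems 1 and 4) | $\frac{1-\alpha^2}{1+\alpha^2}$ | 0.600 | 0.342 | 0.105 |
| Merge by (1), symmetric maps (lower bound, Theorem 1) | $1$ | 1 | 1 | 1 |

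A method that counts each discovered key once only needs the first row. Its advantage over (1) is thus polynomial in $L$, and no choice of data-independent hash closes the gap.

The last two rows give a new reason for asymmetry. In [1] it compensates for unequal norms. Under (1), bucketing needs it even when all norms are equal.

## 5 Related work

Reformer [2] corrects for the number of rounds in which a pair meets. Other methods add sampling estimators [3, 4] or divide by collision probabilities [16]. They do not merge by (1), and Theorem 1 does not apply to them. Alman and Song [17] prove conditional hardness for general attention algorithms; see also [18]. Our bounds are unconditional, but they concern a specific family of algorithms. The NP-hardness theorem of [1] addresses a different question, that of finding the best single clustering.

Lower bounds for LSH on random instances go back to Motwani, Naor and Panigrahy [6], with sharp exponents in [19, 7]. O'Donnell, Wu and Zhou [10] used the log-convexity of symmetric collision probabilities. The last assertion of Theorem 1 uses their argument. Log-convexity fails for asymmetric hashes.

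The closest work is distance-sensitive hashing, by Aumüller, Christiani, Pagh and Silvestri [8]; see also [9, Chapter 6]. They propose step-shaped collision probabilities to limit duplicates in range reporting. Their lower bounds, including (3) up to lower-order terms, compare two correlations and so do not detect the cost of flatness. Their unimodal construction, with its peak at $\alpha$, already has exponent $\theta$. Our main contribution is the converse. On the algorithmic side we add flatness within $1\pm o(1)$ on all of $[\alpha,1]$, and exact balance.

Our proof of Theorem 2 builds on ideas from information theory. Liu, Cuff and Verdú [11] introduced the symmetric strong data-processing inequality for interactive protocols. Hadar, Liu, Polyanskiy and Shayevitz [12] applied it to correlation estimation. Averaging our Lemma 2 over the transcripts of a protocol cancels its linear term and gives their inequality. Hash buckets do not partition the space of pairs, so we need a statement for each rectangle separately. There the linear term becomes the slope of the collision probability.

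The paper [11] also studies related inequalities for tilted pairs of bits, and we claim no priority for the one-coordinate Lemma 1. The conditioning in Lemma 2 is standard in information complexity [13]. Other bounds on rectangle probabilities appear in [20, 21].

The algorithm combines two known devices. One pairs a party's best Gaussian index with a short list held by the other party, as in [12]. The other converts sets of filters into a hash by MinHash [14, 15].

## 6 Conclusions

For sparse inputs and bucketing schemes, under the guarantees of Theorem 1, SMYRF merging replaces $\alpha$ by $\alpha^2$ in the optimal round exponent. Sorting cannot do better. Fairness can therefore be achieved approximately in subquadratic time, but at a polynomially higher cost than finding the heavy keys. Appendix D lists what remains open.

## 7 Broader Impact

This work is theoretical and contains no experiments. It suggests that designers of hashed attention should examine the merging rule together with the hash. The bounds are worst-case statements and do not predict the accuracy of a particular trained model.

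# Appendix

## A The three-point inequality

We first prove an entropy inequality for one coordinate. We then extend it to all dimensions and apply it to a single bucket.

Fix $\rho\in(0,1)$, and let $\mu$ be uniform on $\{\pm1\}^d$. A *tilt* is a probability distribution
$$\pi(x,y)\propto u(x)v(y)P_\rho(x,y),\qquad u,v\ge0.$$
For $(X,Y)\sim\pi$, define
$$\Phi_d(\pi)=(1+\rho^2)\,\mathrm{KL}(\pi\|P_\rho)-\mathrm{KL}(\pi_X\|\mu)-\mathrm{KL}(\pi_Y\|\mu)+\rho\sum_{i=1}^d\big(\mathbb E[X_iY_i]-\rho\big).$$
All logarithms are natural.

**Lemma 1.** *For $d=1$, every tilt satisfies $\Phi_1(\pi)\ge0$.*

*Proof.* By continuity we may assume $u,v>0$. Then $\pi(x,y)\propto e^{ax+by}(1+\rho xy)$ for some real $a,b$. Write $\Phi(a,b)$ for the value of $\Phi_1$. We have
$$\Phi(0,0)=0,\qquad\Phi(a,b)=\Phi(b,a)=\Phi(-a,-b).$$

We claim that
$$\partial_a\Phi(a,b)\ge0\quad\text{whenever }a\ge|b|.\tag{4}$$
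This suffices. By symmetry we may assume $a\ge|b|$, and (4) gives $\Phi(a,b)\ge\Phi(|b|,b)$. The symmetries also give $\frac{d}{ds}\Phi(s,\pm s)=2\,\partial_a\Phi(s,\pm s)\ge0$ for $s\ge0$. Hence $\Phi(|b|,b)\ge0$.

To prove (4), put
$$t=\tanh b,\qquad a'=\operatorname{artanh}(\rho\tanh a),\qquad b'=\operatorname{artanh}(\rho t).$$
The marginals are $\pi_X(x)\propto e^{(a+b')x}$ and $\pi_Y(y)\propto e^{(b+a')y}$. Since $\partial_a\pi(x,y)=(x-\mathbb EX)\,\pi(x,y)$, differentiation gives
$$\partial_a\Phi=\mathrm{Cov}\Big(X,\ (\rho^2a-b')X+(\rho^2b-a')Y+\rho XY\Big).$$
Also,
$$\mathbb E[Y\mid X]=\frac{t+\rho X}{1+\rho tX}=\frac{(1-\rho^2)t+\rho(1-t^2)X}{1-\rho^2t^2}.$$
Substituting and using $X^2=1$, we obtain
$$\partial_a\Phi=\frac{\mathrm{Var}(X)}{1-\rho^2t^2}\,(\Lambda-\Gamma),$$
where
$$\Lambda=\rho^2(1-\rho^2t^2)\,a-\rho(1-t^2)\,a',$$
$$\Gamma=(1-\rho^2t^2)\,b'-\rho^3(1-t^2)\,b-\rho(1-\rho^2)\,t.$$

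For $a\ge0$, convexity of $\operatorname{artanh}$ on $[0,1)$ gives $a'\le\rho a$. Therefore
$$\Lambda\ge\rho^2(1-\rho^2)\,t^2a.$$

For $\Gamma$, apply the expansion
$$(1-z^2)\operatorname{artanh}z=z-\sum_{j\ge1}\frac{2z^{2j+1}}{4j^2-1}$$
at $z=\rho t$ and at $z=t$. The linear terms cancel, leaving
$$\Gamma=\sum_{j\ge1}\frac{2\rho^3(1-\rho^{2j-2})}{(2j-1)(2j+1)}\,t^{2j+1}.$$
We have $1-\rho^{2j-2}\le(j-1)(1-\rho^2)$ and $2\rho(j-1)\le2j+1$. Hence
$$|\Gamma|\le\rho^2(1-\rho^2)\sum_{j\ge1}\frac{|t|^{2j+1}}{2j-1}=\rho^2(1-\rho^2)\,t^2|b|.$$
Thus $\Lambda\ge|\Gamma|$ when $a\ge|b|$, which proves (4). ∎

**Lemma 2.** *In every dimension, every tilt satisfies $\Phi_d(\pi)\ge0$.*

*Proof.* Write $\mathrm{Ent}$ for Shannon entropy. Expanding the divergences gives
$$\Phi_d(\pi)=(1-\rho^2)\,\mathrm{Ent}(Y)-\mathrm{Ent}(Y\mid X)-\rho^2\,\mathrm{Ent}(X\mid Y)+\sum_i\mathbb E\,\ell(X_i,Y_i),\tag{5}$$
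where
$$\ell(x,y)=-(1+\rho^2)\ln\frac{1+\rho xy}4-2\ln2+\rho(xy-\rho).$$

Let $W_i=(X_{<i},Y_{>i})$. By the chain rule, and because conditioning does not increase entropy,
$$\mathrm{Ent}(Y)=\sum_i\mathrm{Ent}(Y_i\mid Y_{>i})\ge\sum_i\mathrm{Ent}(Y_i\mid W_i),$$
$$\mathrm{Ent}(Y\mid X)=\sum_i\mathrm{Ent}(Y_i\mid X,Y_{>i})\le\sum_i\mathrm{Ent}(Y_i\mid X_i,W_i),$$
$$\mathrm{Ent}(X\mid Y)=\sum_i\mathrm{Ent}(X_i\mid X_{<i},Y)\le\sum_i\mathrm{Ent}(X_i\mid Y_i,W_i).$$
Inserting these in (5) yields
$$\Phi_d(\pi)\ge\sum_i\mathbb E\,\Phi_1\big(\pi_{X_iY_i\mid W_i}\big).$$

Fix a value of $W_i$ of positive probability, and sum out $x_{>i}$ and $y_{<i}$. The conditional law of $(X_i,Y_i)$ is proportional to
$$(1+\rho x_iy_i)\Big[\sum_{x_{>i}}u(x)\prod_{j>i}(1+\rho x_jy_j)\Big]\Big[\sum_{y_{<i}}v(y)\prod_{j<i}(1+\rho x_jy_j)\Big].$$
The first bracket depends only on $x_i$, and the second only on $y_i$. So this law is a tilt, and Lemma 1 applies to every term. ∎

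**Lemma 3.** *Let $A,B\subseteq\{\pm1\}^d$ be nonempty, and let $\varphi(\rho)=-\ln P_\rho(A\times B)$. Then*
$$\rho\longmapsto\frac{(1-\rho^2)\varphi(\rho)-\varphi(0)}{\rho}$$
*is nonincreasing on $(0,1)$.*

*Proof.* Let $\pi$ be $P_\rho$ conditioned on $A\times B$. It is a tilt, and $\mathrm{KL}(\pi\|P_\rho)=\varphi(\rho)$. Its marginals are supported on $A$ and $B$, so
$$\mathrm{KL}(\pi_X\|\mu)+\mathrm{KL}(\pi_Y\|\mu)\ge-\ln\mu(A)-\ln\mu(B)=\varphi(0).$$
For $z=\pm1$ we have $z/(1+\rho z)=(z-\rho)/(1-\rho^2)$. Hence
$$\varphi'(\rho)=-\sum_i\mathbb E_\pi\frac{X_iY_i}{1+\rho X_iY_i}=-\frac1{1-\rho^2}\sum_i\big(\mathbb E_\pi[X_iY_i]-\rho\big).$$
Lemma 2 now gives
$$(1+\rho^2)\varphi(\rho)-\varphi(0)-\rho(1-\rho^2)\varphi'(\rho)\ge0.$$
The left side is $-\rho^2$ times the derivative of the function in the statement. ∎

**Proof of Theorem 2.** Put
$$s=\frac{\rho_1(1-\rho_2^2)}{\rho_2(1-\rho_1^2)},\qquad r=\frac{\rho_2-\rho_1}{\rho_2(1-\rho_1^2)},\qquad\sigma=\rho_1\rho_2.$$
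Then $1-s=(1+\sigma)r$.

Fix $(f,g)$ and a label $c$, and let $R_c(\rho)=P_\rho(f^{-1}(c)\times g^{-1}(c))$. Comparing $\rho_1$ and $\rho_2$ in Lemma 3 gives
$$R_c(\rho_1)\le R_c(\rho_2)^s\,R_c(0)^r=R_c(\rho_2)^s\;R_c(0)^{(1-\sigma)r}\;\big(\sqrt{R_c(0)}\big)^{2\sigma r}.$$
This also holds for an empty rectangle. The last three exponents are positive and sum to $1$. By Cauchy–Schwarz,
$$\sum_c\sqrt{R_c(0)}=\sum_c\sqrt{\mu(f^{-1}(c))\,\mu(g^{-1}(c))}\le1.$$
Sum over $c$, average over $(f,g)$, and apply Hölder's inequality:
$$p(\rho_1)\le p(\rho_2)^s\,p(0)^{(1-\sigma)r}.$$
Since $P_{\rho_1}$ has full support and $p(0)>0$, we have $p(\rho_1)>0$. Dividing by $p(\rho_1)^s$ and raising to the power $1/(1-s)$ gives (2). ∎

## B Lower bounds on the number of rounds

In a sorting scheme, the heavy keys of a query affect each other's ranks. The next lemma shows that the other keys mask this effect.

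**Lemma 4.** *Let $Z\sim\mathrm{Bin}(n,v)$, let $m\ge1$, and put $\kappa=1/(20m)$. For every integer $s$ with $|s|\le m$ and every set $I$ of integers,*
$$\Pr[Z+s\in I]\le2\Pr[Z\in I]+2e^{-\kappa^2n\min(v,1-v)/3}.$$
*The last term has average $O(m^2/n)$ over a uniform $v\in[0,1]$.*

*Proof.* By symmetry assume $v\le1/2$. If $\kappa nv<m$, the last term exceeds $1$. So assume $\kappa nv\ge m$. If $j$ and $j+1$ both lie within $2\kappa nv$ of $nv$, then
$$\frac{\Pr[Z=j+1]}{\Pr[Z=j]}=\frac{n-j}{n(1-v)}\cdot\frac{nv}{j+1}\in\Big[\frac{1-2\kappa}{1+2\kappa},\frac{1+2\kappa}{1-2\kappa}\Big]\subseteq[e^{-5\kappa},e^{5\kappa}].$$
Hence, whenever $|j-nv|\le\kappa nv$,
$$\Pr[Z=j]\le e^{5\kappa m}\Pr[Z=j+s]\le2\Pr[Z=j+s].$$
By Chernoff's bound, the other values of $j$ have total probability at most $2e^{-\kappa^2nv/3}$. The final claim follows by integration. ∎

**Proof of Theorem 1.** We may assume $H\le N^{1-\delta}$, since otherwise both conclusions hold. Let $m\ge2$ be a constant, to be chosen in terms of $\alpha$ and $\delta$. Set
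$$T=m+1,\qquad\tau=4(\ln N)^{-3/2},\qquad\rho_1=\alpha+\tau,\qquad\rho_2=\rho_1+\frac{\ln m}{\lambda}.$$
Both correlations tend to $\alpha$. We regard points of the cube as unit vectors by dividing them by $\sqrt d$.

**Step 1: the input.** Draw three independent families of tokens.

- *The special group.* Draw a uniform query $x$. Given $x$, independently draw a key $y_0$ that is $\rho_2$-correlated with it, and keys $y_1,\dots,y_m$ that are $\rho_1$-correlated with it.
- *Fillers.* Draw $\lceil(N-1)/2\rceil$ independent uniform keys. Give each of them one or two queries equal to it, for a total of $N-1$ queries.
- *Decoys.* The remaining $N'\ge N/3$ keys are independent and uniform. Each forms its own group.

Call the input *typical* if each $x\cdot y_j$, and each inner product between different groups, is within $\tau$ of its mean. By Hoeffding's inequality, one such condition fails with probability at most $2e^{-d\tau^2/2}\le2N^{-8}$. So the input is typical except with probability $O(N^{-6})$. For large $N$, a typical input is $(\alpha,T)$-sparse.

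**Step 2: accuracy forces approximate fairness.** Put
$$n_0=n(x,y_0),\qquad\bar n=\frac1m\sum_{j=1}^mn(x,y_j).$$
Since $\lambda\tau\to0$, a typical input satisfies $e^{\lambda x\cdot y_0}=(1+o(1))\,m\,e^{\lambda x\cdot y_j}$ for all $j\ge1$. Thus $y_0$ has dense weight $1/2+o(1)$, and so does the set $\{y_1,\dots,y_m\}$.

If $\mathrm{err}(x)\le1/4$, both merged weights lie in $[1/4-o(1),\,3/4+o(1)]$. By (1), their ratio is $(1+o(1))\,n_0/\bar n$. Therefore
$$1\le n_0\le4\bar n.\tag{6}$$

We claim that, in expectation over the input and the scheme,
$$\mathbb E\bar n\ge\tfrac16,\qquad\mathbb En_0\le44\,\mathbb E\bar n.\tag{7}$$

Under (a), (6) fails with probability at most $2/N$, and always $n_0\le H=o(N)$. So $\mathbb E\bar n\ge1/4-o(1)$ and $\mathbb En_0\le4\,\mathbb E\bar n+o(1)$. This gives (7).

Under (b), first fix a typical input. Then (6) gives $\mathbb E\bar n\ge3/16$. The count $n_0$ is a sum of independent indicators; call its mean $\nu$.

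- If $\nu<8$, then $\nu\le43\,\mathbb E\bar n$.
- If $\nu\ge8$, Chebyshev's inequality gives $\Pr[n_0<\nu/2]\le1/2$. With probability at least $1/4$, both $n_0\ge\nu/2$ and (6) hold. Hence $\mathbb E\bar n\ge\nu/32$.

Now average over the input. Atypical inputs contribute $o(1)$, and (7) follows.

**Step 3: extracting a hash.** We construct an asymmetric hash such that
$$p(0)\le\frac4L,\qquad Hp(\rho_1)\ge\tfrac12\,\mathbb E\bar n-o(1),\qquad Hp(\rho_2)\le2\,\mathbb En_0+o(1).\tag{8}$$
Choose a round $h$ uniformly at random.

For bucketing, take $(f,g)=(F_h,G_h)$. Then $Hp(\rho_1)=\mathbb E\bar n$ and $Hp(\rho_2)=\mathbb En_0$. The expected number of meetings between $x$ and decoys is $N'Hp(0)$. By the load condition this is at most $HC+HN\cdot O(N^{-6})$. So $p(0)\le4/L$.

For sorting, break ties by giving every token an independent uniform number in $[0,1]$. Call the fillers and decoys the *background*. Let $f(x)$ be the cluster that $x$ receives when it is sorted with the background queries. Define
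$$g(z)=\Big\lceil\frac{1+\mathrm{rk}(z)}C\Big\rceil,$$
where $\mathrm{rk}(z)$ counts the background keys that precede $z$. The background and all tie-breakers are part of the randomness of $(f,g)$. This pair is independent of the special vectors.

If $z$ is uniform and independent of everything else, it is exchangeable with the decoys. Sort it together with the background keys. At most $C$ of these $N'+1$ exchangeable keys fall in run $f(x)$. Hence $p(0)\le C/(N'+1)\le4/L$.

In the actual round, $y_j$ meets $x$ exactly when
$$\Big\lceil\frac{1+\mathrm{rk}(y_j)+s}C\Big\rceil=f(x),$$
where $s\in\{0,\dots,m\}$ counts the special keys that precede $y_j$. Condition on everything except the decoys and their tie-breakers. Then $s$ and $f(x)$ are fixed, and $\mathrm{rk}(y_j)$ is a constant plus a variable $Z\sim\mathrm{Bin}(N',v)$. Here $v$ is the conditional probability that one decoy precedes $y_j$.

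For a fixed set $I$, the actual meeting is therefore the event $Z+s\in I$, and the collision $f(x)=g(y_j)$ is the event $Z\in I$. Lemma 4 compares these probabilities in both directions.

Marginally, $y_j$ and its tie-breaker have the same law as a decoy and its tie-breaker, and the resulting order almost surely has no ties. So $v$ is uniform on $[0,1]$. After averaging, each of the two probabilities is at most twice the other plus $O(m^2/N)$. Multiplying by $H=o(N)$ proves (8).

**Step 4: applying the inequality.** For large $N$, (7) and (8) give
$$Hp(\rho_1)\ge\tfrac13\,\mathbb E\bar n\ge\tfrac1{18},\qquad p(\rho_2)\le300\,p(\rho_1).$$
The first exponent in (2) is at most $1/(\rho_2-\rho_1)=\lambda/\ln m$, and the second is $\theta+o(1)$. Choose $m$ so large that
$$300^{\lambda/\ln m}=N^{2\ln300/(\alpha\ln m)}\le N^{\delta/2}.$$
Theorem 2 gives $p(\rho_1)\le N^{\delta/2+o(1)}L^{-\theta}$. Hence $H\ge N^{-\delta}L^\theta$ for large $N$.

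**Step 5: symmetric bucketing.** If $f=g$, Fourier expansion gives
$$p(\rho)=\mathbb E\sum_c\sum_{S\subseteq[d]}\widehat{\mathbf 1_{f^{-1}(c)}}(S)^2\,\rho^{|S|}.$$
The coefficients are nonnegative, so $\ln p$ is convex in $\ln\rho$. Fix $\gamma\in(0,\alpha)$ with $(1-\gamma)/(1+\gamma)\ge1-\delta/4$. Convexity, together with $\ln(\rho_2/\rho_1)\ge\rho_2-\rho_1$, gives
$$\ln\frac{p(\rho_1)}{p(\gamma)}\le\frac{\ln(\rho_1/\gamma)}{\ln(\rho_2/\rho_1)}\,\ln300\le\frac{\lambda\ln(1/\gamma)\ln300}{\ln m}.$$
Choose $m$ large enough that this is also at most $(\delta/2)\ln N$. By (3), $p(\gamma)\le4N^{\delta/4}/L$. Thus $p(\rho_1)\le4N^{3\delta/4}/L$, and $H\ge N^{-\delta}L$ for large $N$. ∎

Accuracy was used only to obtain (6). The fairness and effectiveness assumptions of [1] imply (6) directly. So the bounds also apply to any such scheme that secures those two assumptions with the probabilities in (a) or (b).

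**Proof of Theorem 3.** Assume $H\le N$, and fix a constant $\beta\in(\alpha,1)$. Use the input above, but with a single special key $y$ that is $\rho$-correlated with $x$. Place $y$ uniformly at random among the $N'+1$ positions occupied by it and the decoys.

Choose a uniform round. Given the background, the position of $y$ and the shared randomness, the label of $x$ depends only on $x$, and the label of $y$ depends only on $y$. This defines one asymmetric hash for all $\rho$, with $\mathbb E\,n(x,y)=Hp(\rho)$.

At $\rho=0$, the position of $y$ is independent of the input. Hence $p(0)\le(N/L)/(N'+1)\le3/L$.

At $\rho=\rho_1$ and at $\rho=\beta$, the input is $(\alpha,2)$-sparse, with $y$ heavy for $x$, except with probability $O(N^{-6})$. Hence $Hp(\rho_1)\ge1/2$ and $Hp(\beta)\le K+2$. So $p(\beta)/p(\rho_1)\le N^{o(1)}$.

Apply (2) with $\rho_2=\beta$. The first exponent is bounded, and we obtain
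$$H\ge N^{-o(1)}L^{(1-\alpha\beta)/(1+\alpha\beta)}.$$
Since $\beta$ can be arbitrarily close to $\alpha$, the theorem follows. ∎

## C Analysis of crossed lists

Let $0<\xi<\alpha^2/10$ be a small constant, and set
$$M=\lceil e^{\sqrt{\ln N}}\rceil,\qquad D=\lceil M^{1-\alpha^2+4\xi}\rceil.$$

**Lemma 5.** *For all large $N$ and all unit vectors $u,v$:*

*(i) If $u\cdot v\ge\alpha$, then $\Pr[\mathrm{top}(u)\in\mathrm{list}(v)]\ge1-3M^{-\xi^2}$.*

*(ii) If $|u\cdot v|\le1/\ln N$, then*
$$\Pr[\mathrm{top}(u)\in\mathrm{list}(v)]\le M^{-\alpha^2+6\xi},\qquad\Pr[\mathrm{top}(u)=\mathrm{top}(v)]\le M^{-1+2\xi}.$$

*Proof.* Put $t=\sqrt{2\ln M}$. For fixed $s>0$, a standard normal variable exceeds $st$ with probability between $M^{-s^2-o(1)}$ and $M^{-s^2}$.

Let $U_i$ and $V_i$ be the inner products of codeword $i$ with $u$ and $v$. Write $\rho=u\cdot v$ and $a=\mathrm{top}(u)$. Then
$$V_a=\rho U_a+\sqrt{1-\rho^2}\,Z,$$
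where $Z$ is standard normal and independent of the $U_i$.

(i) The event $U_a<(1-\xi)t$ has probability at most $\exp(-M^{2\xi-\xi^2-o(1)})\le M^{-\xi^2}$. The event $Z<-\xi t$ has probability at most $M^{-\xi^2}$. Outside these events, $V_a\ge(\alpha-2\xi)t$.

The expected number of indices with $V_i\ge(\alpha-2\xi)t$ is at most $M^{1-(\alpha-2\xi)^2}\le DM^{-\xi^2}$. By Markov's inequality, there are at most $D$ such indices except with probability $M^{-\xi^2}$. In that case $a\in\mathrm{list}(v)$.

(ii) Take $s^2=\alpha^2-5\xi$. The number of indices with $V_i\ge st$ is binomial with mean at least $DM^{\xi/2}$. By Chernoff's bound, every index in $\mathrm{list}(v)$ has $V_i\ge st$, except with probability $M^{-3}$.

Also $|U_a|\le2t$, except with probability $2M^{-3}$. Outside these two events, $a\in\mathrm{list}(v)$ forces $Z\ge(s-2/\ln N)\,t$. This has probability at most $M^{-s^2+o(1)}$, which proves the first bound.

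The second bound follows in the same way, with a list of length $1$ and $s^2=1-\xi$. ∎

**Proof of Theorem 4.** Put $\eta=\varepsilon/11$. For each version of the scheme, we find a number $\bar p=\Omega(N^{-\delta/2}L^{-\theta})$ such that, in one round,
$$\Pr[q\text{ meets }k]\le\bar p\ \text{ for all pairs},\qquad\Pr[q\text{ meets }k]\ge(1-8\eta)\,\bar p\ \text{ for heavy pairs}.\tag{9}$$

**Few clusters.** Suppose $L\le N^{\delta/2}$, and take $\bar p=1/L$. For bucketing, let all pairs meet with probability $1/L$, and let no pair meet otherwise. The load is $C$. For the balanced version, use a uniformly random balanced clustering. From now on assume $L>N^{\delta/2}$.

**Bucketing.** Let $J$ be the least integer with $M^{J(1+\alpha^2-8\xi)}\ge LN^\xi$, and put $p_*=(2D-1)^{-J}$. Then $J=O(\sqrt{\ln N})$, so a label takes $dN^{o(1)}$ operations. For large $N$,
$$\frac1{p_*}\le3^JM\,(LN^\xi)^{\frac{1-\alpha^2+4\xi}{1+\alpha^2-8\xi}}\le L^\theta N^{O(\xi)}.$$
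Choose $\xi$ so small that $1/p_*\le N^{\delta/2}L^\theta$ and $Lp_*\to\infty$. The second requirement can be met because $L^{1-\theta}\ge N^{(1-\theta)\delta/2}$.

In one repetition, $S(q)$ and $S(k)$ intersect exactly when
$$\mathrm{top}(q)\in\mathrm{list}(k)\quad\text{and}\quad\mathrm{top}'(k)\in\mathrm{list}'(q).$$
These two events are independent. When both hold, the union of the sets has $2D-1$ elements, and the labels agree exactly when the common element comes first. Lemma 5 now gives the following for the full label.

- Every pair meets with probability at most $p_*$.
- A heavy pair meets with probability at least $(1-3M^{-\xi^2})^{2J}p_*=(1-o(1))\,p_*$.
- A light pair meets with probability at most $(M^{-2\alpha^2+12\xi}/D)^J\le1/(LN^\xi)$.

So (9) holds with $\bar p=p_*$. The load is at most $T+CN^{-\xi}\le C$.

**Balancing.** Fix a heavy pair $(q,k)$ and a query $z$ from another group. In one repetition, the three labels can agree only if $\mathrm{top}(z)=\mathrm{top}(q)$ and $\mathrm{top}'(k)\in\mathrm{list}'(z)$. Given the codebooks, the labels of $q$ and $k$ agree with probability at most $1/(2D-1)$. So the three full labels agree with probability at most
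$$\Big(\frac{M^{-1+2\xi}\,M^{-\alpha^2+6\xi}}{2D-1}\Big)^J\le\frac{p_*}{LN^\xi}.$$
The same bound holds for a key $z$ from another group, with the codebooks exchanged.

Condition on $q$ and $k$ sharing a bucket that is kept. A token from another group lies in that bucket with probability at most $2/(LN^\xi)$. It reaches the same cluster through a different bucket with probability at most $\eta/L$. Since $C\ge4T/\eta$, the expected number of tokens sent to this cluster is at most
$$2T+2N\Big(\frac2{LN^\xi}+\frac\eta L\Big)\le3\eta C.$$
By Markov's inequality, the cluster is emptied with probability at most $6\eta$. So a heavy pair meets with probability at least $(1-7\eta)\,\eta p_*$.

For the upper bound, any pair can meet in only three ways.

- It shares a kept bucket. This has probability at most $\eta p_*$.
- Its two different buckets are sent to one cluster. This has probability at most $1/L$.
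- One of its tokens is unplaced and is filled into the other's cluster. Each side has at least $N/2$ free slots, and at most $C$ of them lie in one cluster. So this has probability at most $2/L$.

Since $Lp_*\to\infty$, (9) holds with $\bar p=\eta p_*+3/L=(1+o(1))\,\eta p_*$.

**Merging.** Take $H=\lceil(\ln N)^2/\bar p\rceil$ independent rounds. For large $N$ this is at most $N^\delta L^\theta$. Apply Chernoff's bound and a union bound over the $N^2$ pairs. With probability at least $1-1/N$, every count is at most $(1+\eta)H\bar p$, and every heavy count is at least $(1-9\eta)H\bar p$.

By (1), each heavy key then satisfies
$$\hat w(q,k)\ge\frac{1-9\eta}{1+\eta}\,w(q,k)\ge(1-10\eta)\,w(q,k).$$
The light keys have total dense weight $O(1/N)$. Therefore
$$\mathrm{err}(q)=\sum_k\big(w(q,k)-\hat w(q,k)\big)_+\le10\eta+O(1/N)\le\varepsilon.\qquad∎$$

## D Things that remain open

**Sorting alone.** The upper and lower exponents match for bucketing. The balanced version of Theorem 4 uses its own balancing step, which is outside the two models of Theorem 1. We do not show that sorting attains the exponent $\theta$, and it may need more rounds.

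**Data-dependent key clusters.** In Theorem 1, the cluster of a key depends on the other keys only through its rank. The special keys in the hard input are correlated with each other, so a method that inspects all keys could recognize them and keep them together. Theorem 3 covers such methods only when the meeting counts are at most $N^{o(1)}$. We do not know the optimal exponent without that condition.

**Small sparsity.** Our proof of the bound $N^{-\delta}L^\theta$ takes $T=\exp(O(1/(\alpha\delta)))$. It does not determine the exponent for a fixed small $T$.
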